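# ON SUFFICIENT CONDITIONS FOR AN ABSOLUTE MINIMUM: A MEAN VALUE PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Khrustalev's sufficient condition for an absolute minimum in optimal control. The state domain is open, the data and the control sets are continuous, and the auxiliary function is locally Lipschitz and smooth outside a closed null set. A mean value argument reduces the theorem to one inequality along a convergent sequence of points. No comparison trajectories, smoothing or generalized gradients are needed. The endpoint constant must bound the endpoint term at all admissible endpoints. The printed statement omits endpoints in the null set, and an example shows that this omission has to be corrected.

We study the minimization of

$$I(y,u)=\int_{t_0}^{t_1}f^0(t,y,u)\,dt+F(y_0,y_1),\qquad y_i=y(t_i),\tag{1}$$

under the constraints

$$\dot y=f(t,y,u),\qquad (t,y(t))\in B,\qquad u(t)\in Q(t,y(t)),\qquad y_0\in B_0,\quad y_1\in B_1.\tag{2}$$

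The set $B\subset\mathbb R\times\mathbb R^n$ is open, $B(t)$ is its section at time $t$, and $B_i\subset B(t_i)$. The sets $Q(t,y)\subset\mathbb R^r$ are nonempty; they need not be closed, bounded or convex. The function $F$ is continuous on $B(t_0)\times B(t_1)$, and $f,f^0$ are continuous on

$$G=\{(t,y,u):\ t_0\le t\le t_1,\ (t,y)\in B,\ u\in Q(t,y)\}.$$

Let $D$ be the class of pairs satisfying (2) with $y$ continuous and piecewise differentiable and $u$ piecewise continuous. Thus, outside a finite set of *break times*, among which we count $t_0$ and $t_1$, the control is continuous and the differential equation holds. The integral in (1) is understood to exist, at least as an improper integral. A sequence in $D$ is *minimizing* if $I$ tends to $\inf_D I$ along it.

Sufficient conditions in terms of an auxiliary function $\varphi(t,y)$ were given by Krotov [2]. Khrustalev [1] extended them to Lipschitz functions that are smooth only outside a closed null set $P$. The difficulty is that a trajectory may run inside $P$, where nothing is assumed about the derivatives of $\varphi$. I know of three established ways to deal with this.

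* *Move the trajectory off $P$.* Khrustalev, following Boltyanskii [3], finds translates that meet $P$ for a null set of times. He equips them with possibly nonmeasurable controls and compares costs through an auxiliary functional defined by an upper Perron integral. See [4] for a later use of perturbed trajectories.
* *Smooth $\varphi$.* One must then show that the differential inequality survives smoothing up to a small error. See [5, Proposition 5.1] for the Lagrangian case.
* *Use generalized gradients.* This rests on Clarke's gradient formula and chain rule [6]. Under the hypotheses of [1] it needs a further argument (Remark 2).

The proof below moves only *points* off $P$. It does so by the fact that a function cannot be almost everywhere smaller than its mean. Controls are then needed only at these points, so no control function is constructed, no uniform estimate along the trajectory is proved, and no convergence theorem for the running cost is used. All three lemmas of [1] become unnecessary.

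The functions $R,\Phi,\mu$ below are those of [1, 2], and the translates $y(t)+z$ come from [1]. Integration over a thin cylinder is a classical device; compare the proofs of [6, Theorem 2.5.1] and [7, Theorem 5.18]. Our lemma is an elementary relative of Lebourg's mean value theorem [6, Theorem 2.3.7]. The contribution is the reduction of the control theorem to this lemma. The only facts used are Fubini's theorem, the Bolzano–Weierstrass theorem, and the fact that a Lipschitz function on an interval is the integral of its derivative.

## 1. Basic lemma

Let $C=[a,b]\times\{z\in\mathbb R^n:|z|\le\rho\}$, where $a<b$ and $\rho>0$. Given a Lipschitz function $\psi$ on $C$ and a summable function $g$ on $[a,b]$, put

$$c(z)=\frac1{b-a}\Big(\psi(b,z)-\psi(a,z)-\int_a^b g\,dt\Big).$$

**Lemma.** *Let $N\subset C$ be a null set outside which $\psi_t$ exists and $g$ is finite. Then there are points $(\tau_k,z_k)\in C\setminus N$, converging to a point $(\tau,0)$, such that*

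$$c(0)\le\liminf_{k\to\infty}\,[\psi_t(\tau_k,z_k)-g(\tau_k)].$$

*Proof.* Let $c_k$ be the mean of the summable function $\psi_t-g$ over the cylinder $[a,b]\times\{|z|\le\rho/k\}$. Integrating first in $t$ shows that $c_k$ is the mean of the continuous function $c(z)$ over $|z|\le\rho/k$. Hence $c_k\to c(0)$. A function cannot be almost everywhere smaller than its mean, so this cylinder contains a point $(\tau_k,z_k)\notin N$ at which $\psi_t-g\ge c_k$. Pass to a subsequence along which $\tau_k$ converges. ∎

## 2. Sufficient conditions for optimality

In [1, Definition 1] the sets $Q$ are required to depend continuously on $x=(t,y)$. We use only the lower semicontinuity contained in that requirement:

**(Q)** If $x_k\to x$ in $B$ and $v\in Q(x)$, there are $v_k\in Q(x_k)$ with $v_k\to v$.

Let $P\subset B$ be a relatively closed null set, with sections $P(t)$. For a function $\varphi$ on $B$ that is differentiable outside $P$, define

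$$R(t,y,u)=\varphi_t+\varphi_y f(t,y,u)-f^0(t,y,u),$$

$$\mu(t)=\sup\{R(t,y,u):\ y\in B(t)\setminus P(t),\ u\in Q(t,y)\},$$

$$\Phi(y_0,y_1)=F(y_0,y_1)+\varphi(t_1,y_1)-\varphi(t_0,y_0).$$

**Theorem.** *Assume (Q). Let $\varphi$ be locally Lipschitz in $B$ and continuously differentiable in $B\setminus P$, and let $\mu$ be summable on $[t_0,t_1]$. Then every pair in $D$ satisfies*

$$I(y,u)\ge\Phi(y_0,y_1)-\int_{t_0}^{t_1}\mu\,dt.\tag{3}$$

*Consequently, let $\overline\Phi$ be a real number with $\Phi(y_0,y_1)\ge\overline\Phi$ for all pairs in $D$, for example $\inf_{B_0\times B_1}\Phi$ when this is finite. A sequence $(\bar y_s,\bar u_s)\in D$ is minimizing whenever*

$$I(\bar y_s,\bar u_s)\to\overline\Phi-\int_{t_0}^{t_1}\mu\,dt.\tag{4}$$

*Proof.* Fix $(y,u)\in D$ and put $g(t)=\mu(t)+f^0(t,y(t),u(t))$. It suffices to show that

$$\varphi(b,y(b))-\varphi(a,y(a))\le\int_a^b g\,dt\tag{5}$$

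on every interval $[a,b]$ free of break times. Indeed, both sides are continuous in $a,b$ and additive over intervals, so (5) then holds on $[t_0,t_1]$. Adding $F(y_0,y_1)$ gives (3). By (3), the limit in (4) is a lower bound for $I$ on $D$, so the sequence is minimizing.

On such an interval $y$ is of class $C^1$. Since $B$ is open, for small $\rho$ the function

$$\psi(t,z)=\varphi(t,y(t)+z)$$

is defined and Lipschitz on the compact cylinder $C$. Let $N$ consist of the points of $C$ where $(t,y(t)+z)\in P$ or $\mu(t)$ is infinite. This set is null, because $\mu$ is summable and the shear $(t,z)\mapsto(t,y(t)+z)$ preserves measure.

Take $(\tau_k,z_k)\to(\tau,0)$ from the Lemma. The points $x_k=(\tau_k,y(\tau_k)+z_k)$ lie in $B\setminus P$ and tend to $(\tau,y(\tau))$. By (Q), choose $v_k\in Q(x_k)$ with $v_k\to u(\tau)$. Then

$$p_k=(\tau_k,y(\tau_k),u(\tau_k))\qquad\text{and}\qquad q_k=(x_k,v_k)$$

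converge in $G$ to the same point $(\tau,y(\tau),u(\tau))$. The chain rule and the inequality $\mu(\tau_k)\ge R(q_k)$ give

$$\begin{aligned}\psi_t(\tau_k,z_k)&=\varphi_t(x_k)+\varphi_y(x_k)f(p_k),\\ g(\tau_k)&\ge\varphi_t(x_k)+\varphi_y(x_k)f(q_k)-f^0(q_k)+f^0(p_k).\end{aligned}$$

Subtracting, we obtain

$$\psi_t(\tau_k,z_k)-g(\tau_k)\le\varphi_y(x_k)\,[f(p_k)-f(q_k)]+f^0(q_k)-f^0(p_k).\tag{6}$$

The right side tends to zero, since $f,f^0$ are continuous and $\varphi_y(x_k)$ is bounded by the local Lipschitz condition. Hence $c(0)\le0$, which is (5). ∎

**Remark 1 (the endpoint constant).** In the translation of [1] available to me, $\overline\Phi$ is the infimum of $\Phi$ over

$$(B_0\setminus P(t_0))\times(B_1\setminus P(t_1)),$$

and is assumed finite. Since $\Phi$ is continuous, the Theorem applies with this constant whenever $B_i\setminus P(t_i)$ is dense in $B_i$ for $i=0,1$. For fixed endpoints this is automatic, because finiteness forces them to lie outside $P$. In every case, (3) shows that this constant gives a valid bound for all pairs with endpoints outside $P$.

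Without some such proviso the printed statement is false. Take

$$B=\mathbb R^2,\quad Q=\{0\},\quad f=f^0=0,\quad F=y_0,\quad B_0=B_1=\{0,1\},\quad \varphi=|y|,\quad P=\{y=0\}.$$

Then $\mu=0$ and the printed constant equals $1$. The trajectory $y\equiv1$ has cost $1$ and so satisfies (4), but $y\equiv0$ has cost $0$. This correction is the only restriction we place on the statement in [1]. Inequality (3) needs no condition on the endpoints.

**Remark 2 (the role of $\mu$).** The quantities $\mu(\tau_k)$ and $\varphi_t(x_k)$ are eliminated before the limit is taken, which is why summability of $\mu$ suffices. Passing first to limits of gradients would lose the inequality $R\le\mu$, even on a set of times of positive measure.

To see this, let $K\subset[0,1]$ be a Cantor set of positive measure with gaps $(s_j-r_j,s_j+r_j)$. Let $\beta\not\equiv0$ be smooth with compact support in $(-1,1)\times(0,1)$. Take $B=\mathbb R^2$, $f=f^0=0$ and

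$$\varphi(t,y)=\sum_j r_j\,\beta\big((t-s_j)/r_j,\ y/r_j\big).$$

The supports are disjoint and $r_j\to0$. Hence $\varphi$ is Lipschitz, it is smooth outside $P=\{y=0\}$, and $\mu=0$ on $K$. Yet every point of $K\times\{0\}$ is a limit of points where $\varphi_t=\max\partial_1\beta>0$. So along the trajectory $y\equiv0$, at each $t\in K$, some generalized gradient violates $R\le\mu$.

## 3. Estimate for an arbitrary admissible pair

Under the hypotheses of the Theorem, $\inf_D I\ge\overline\Phi-\int_{t_0}^{t_1}\mu\,dt$. Subtracting this from (1) gives, for every $(y,u)\in D$,

$$I(y,u)-\inf_D I\le\big[\Phi(y_0,y_1)-\overline\Phi\big]+\varphi(t_0,y_0)-\varphi(t_1,y_1)+\int_{t_0}^{t_1}\big[\mu+f^0(t,y,u)\big]dt.$$

When the first bracket vanishes, this is the estimate of [1, §3].

## 4. An infinite interval of integration

Let $t_1=\infty$, and let the assumptions on $B,Q,f,f^0,P,\varphi$ and on the regularity of pairs hold on every finite interval. Assume also that:

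* $\mu$ is summable on $[t_0,\infty)$;
* each admissible pair has a convergent cost integral and a limit $y_1=\lim_{t\to\infty}y(t)\in B_1$;
* for each $y_1\in B_1$, the function $\varphi(t,y)$ has a finite limit $\varphi(\infty,y_1)$ as $(t,y)\to(\infty,y_1)$.

Letting $b\to\infty$ in (5), with $a=t_0$, proves the Theorem in this case. These terminal conventions are more specific than those of [1, §4]. Under them, the Lipschitz and growth conditions imposed there on $f,f^0,Q$ are not needed.

## 5. Further generalizations

The proof does not use that $P$ is closed or that the derivatives of $\varphi$ are continuous. It applies unchanged to any locally Lipschitz $\varphi$ and any null set $P$ outside which $\varphi$ is differentiable.

Continuity of $f,f^0$ is used only at the points $(t,y(t),u(t))$ with $t$ not a break time. These functions may therefore be discontinuous over a set $P_1\subset B$ that each admissible trajectory meets finitely often. One adds the meeting times to the break times.

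If the terminal time is free and finite, the assumptions hold on the time interval of each pair, and $\mu\equiv0$, then (3) reads $I\ge\Phi(y_0,y_1,t_1)$. The Theorem then holds with $\overline\Phi$ a lower bound taken over the terminal time as well.

The variant in [1, Remark 2], which weakens the Lipschitz condition on $\varphi$ under stronger assumptions on the system, is a separate statement and is not treated here.

## References cited

1. M. M. Khrustalev, On sufficient conditions for an absolute minimum, *Dokl. Akad. Nauk SSSR* (1967).
2. V. F. Krotov, *Avtomatika i Telemekhanika* **23**, no. 12, 1571 (1962); **24**, no. 5, 581 (1963).
3. V. G. Boltyanskii, *Izv. Akad. Nauk SSSR, Ser. Mat.* **28**, no. 3, 481 (1964).
4. M. Garavello, Verification theorems for Hamilton–Jacobi–Bellman equations, arXiv:math/0109034.
5. A. Fathi and E. Maderna, Weak KAM theorem on non compact manifolds, arXiv:1502.06247.
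6. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
7. F. Schuricht, Density measures and applications, arXiv:2604.10670 (2026).
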